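# The Statistical Price of Adversarial Features: Lower Bounds and the Optimal Number of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial kernel training becomes much simpler when the attack is moved from the inputs to the features. We determine what this relaxation costs for bounded targets of bounded variation in dimension $p\ge2$. With the best possible $D\le n$ kernels and the best data-driven radius, feature-perturbed training has worst-case risk $\min\{n^{-1/(p+1)},(nD)^{-1/(2p)}\}$, up to logarithms. The unrelaxed problem attains the minimax exponent $1/p$ with one Matérn kernel and a radius that ignores the noise level. The relaxation therefore loses a power of $n$ for every kernel. Using $n^{(p-1)/(p+1)}$ kernels recovers none of this power, and recovering all of it takes $n^{1-o(1)}$ kernels. For $p\ge3$, our upper and lower bounds agree within a factor $O(\log\log n)$. The lower bound rests on a new property of projections onto intersections of ellipsoids.

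## 1 Introduction

Adversarial training fits a model to the worst perturbation of each sample (Madry et al., 2018). Given data $(x_i,y_i)_{i=1}^n$, a reproducing kernel Hilbert space (RKHS) $\mathcal H$, and balls $B_i$ of radius $\varepsilon$ around the inputs, the *input-perturbed* problem is

$$\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\sup_{x\in B_i}\big(y_i-f(x)\big)^2. \tag{1}$$

Ribeiro et al. (2025) relax (1) by letting the adversary move the feature vector within a ball of radius $\delta$. They also allow several spaces $\mathcal H_1,\dots,\mathcal H_D$. In closed form, their *feature-perturbed* problem is

$$\min_{f_j\in\mathcal H_j}\ \frac1n\sum_{i=1}^n\Big(\Big|y_i-\sum_{j=1}^Df_j(x_i)\Big|+\delta\sum_{j=1}^D\|f_j\|_{\mathcal H_j}\Big)^2. \tag{2}$$

In their experiments, the single-kernel version adapts to discontinuous targets and is more robust than gradient-based training on (1). This raises the question of whether a good choice of kernels and radius makes the relaxation statistically free. We show that it does not, unless there are almost as many kernels as samples (Table 1).

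| Estimator | Worst-case risk | $p=2$ |
|---|---|---|
| Problem (2), $1\le D\le n^{(p-1)/(p+1)}$ | $n^{-1/(p+1)}$ | $n^{-1/3}$ |
| Problem (2), $n^{(p-1)/(p+1)}\le D\le n$ | $(nD)^{-1/(2p)}$ | $(nD)^{-1/4}$ |
| Problem (1), one Matérn kernel | $n^{-1/p}$ | $n^{-1/2}$ |
| Best possible estimator | $n^{-1/p}$ | $n^{-1/2}$ |

*Table 1: Rates for bounded targets of bounded variation, up to logarithms. The first two rows are optimized over all kernels and radii.*

**Our contributions** are the following. We:

- **Prove a lower bound for all kernels and radii.** The kernels need no regularity or common eigenbasis, and the radius may depend on the data (Theorem 1).
- **Construct kernels that attain it.** They do so for every $D$, at the default radius $\delta\propto n^{-1/2}$ (Theorem 2).
- **Show that the relaxation causes the loss.** Problem (1) is minimax optimal on the same class, within a constant for $p\ge3$ and within $O(\sqrt{\log n})$ for $p=2$ (Theorem 3).

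## 2 Background

**Model.** We use the fixed-design setting, as Ribeiro et al. (2025) do. Let $\mathcal X=[0,1]^p$ with $p\ge2$, and let $n=N^p$ with $N$ a power of two. The inputs are the centers of the dyadic cubes of side $1/N$, and

$$y_i=f^*(x_i)+\sigma w_i,\qquad w\sim N(0,I_n).$$

We identify a function with its vector of values at the inputs, and write $\|\cdot\|$ for the Euclidean and operator norms. The excess risk is $\mathcal R(\hat f-f^*)=\|\hat f-f^*\|^2/n$. The sets $B_i$ are closed $\ell_1$, $\ell_2$ or $\ell_\infty$ balls, intersected with $\mathcal X$.

**Bounded variation.** With the sum running over pairs of grid neighbors, let

$$\mathrm{TV}(f)=N^{1-p}\sum_{i\sim j}|f(x_i)-f(x_j)|,\qquad \mathcal F=\{f:\ \|f\|_\infty\le1,\ \mathrm{TV}(f)\le1\}.$$

This is a standard model for images with edges.

**Conventions.** The Gram matrices of the kernels are $K_1,\dots,K_D$, and $1\le D\le n$. A *cell* is a dyadic cube of side $h\ge1/N$. There are $M=h^{-p}$ cells, each containing $m=nh^p$ inputs. Constants $c,C$ depend only on $p$, and $n$ exceeds a threshold depending only on $p$. All $o(\cdot)$ terms are uniform over the kernels.

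## 3 Problem formulation

Both problems have finite-dimensional descriptions, proved in Appendix A.

**The input-perturbed problem is a quadratic program.** Only the pattern of overlaps between the attack sets matters.

**Proposition 1.** *The infimum of the objective in (1) over all functions equals*

$$\min\Big\{\frac1n\sum_it_i^2:\ t_i+t_j\ge|y_i-y_j|\text{ whenever }B_i\cap B_j\ne\emptyset\Big\},$$

*where $i=j$ is allowed. It is attained by a $C^\infty$ function.*

The infimum is therefore the same over any $\mathcal H$ that is dense in $C(\mathcal X)$, such as the Gaussian RKHS. It is attained in every Matérn RKHS.

**The feature-perturbed problem is a projection.** For $\lambda>0$, let $\Pi_\lambda$ be the Euclidean projection onto

$$\mathcal C_\lambda=\{u\in\mathbb R^n:\ u^\top K_ju\le\lambda^2\text{ for all }j\},$$

and let $F_\lambda(y)=y-\Pi_\lambda(y)$. The map $F_\lambda$ is monotone and 1-Lipschitz. By the Karush–Kuhn–Tucker conditions, a point $r\in\mathcal C_\lambda$ equals $\Pi_\lambda(y)$ exactly when

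$$y-r=Kr,\qquad K=\sum_jt_jK_j,\qquad t_j\ge0,\qquad t_j(r^\top K_jr-\lambda^2)=0 \tag{3}$$

for some weights $t_j$. We call $K$ a *learned kernel* at $y$.

**Proposition 2.** *Let $y\ne0$ and $\delta>0$. Let $\hat f=\sum_j\hat f_j$ solve (2), and put $\tau=\delta\sum_j\|\hat f_j\|_{\mathcal H_j}$. Then, for some $\lambda>0$,*

$$\|\hat f-F_\lambda(y)\|\le\tau\sqrt n\qquad\text{and}\qquad\tau\big(\|y-\hat f\|_1-\|\hat f\|_1\big)\le\langle y-\hat f,\hat f\rangle.$$

## 4 Generalization bounds

Define

$$\psi_0=\min\big\{n^{-1/(p+1)},\,(nD)^{-1/(2p)}\big\},\qquad\psi=\psi_0+(\log n/n)^{1/p}.$$

### 4.1 Feature perturbations

**Theorem 1 (Lower bound for all kernels and radii).** *Let $\sigma=1$. Fix any $D$ kernels, and let $\hat f$ solve (2) with any data-dependent radius $\delta(y)>0$. Then*

$$\sup_{f^*\in\mathcal F}\mathbb E\,\mathcal R(\hat f-f^*)\ge\frac{c\,\psi}{\log\log n}.$$

The kernels may be tailored to $n$, the design, the noise level and $\mathcal F$. Any fixed weights on the norms can be absorbed into them. For $D\le n/\log^3n$, the proof also covers a radius chosen with knowledge of $f^*$.

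**Theorem 2 (Matching kernels).** *Let $\sigma=1$. There are $D$ kernels such that every solution of (2) with $\delta=16/\sqrt n$ satisfies*

$$\sup_{f^*\in\mathcal F}\mathbb E\,\mathcal R(\hat f-f^*)\le C\psi\qquad\text{for }p\ge3.$$

*For $p=2$, the bound is $C(\psi+n^{-1/2}\log^2n)$.*

### 4.2 Input perturbations

Let $\varepsilon_n=(\log n/n)^{1/p}$ for $p\ge3$, and $\varepsilon_n=n^{-1/2}\log n$ for $p=2$.

**Theorem 3 (Risk of the unrelaxed problem).** *There is a constant $C_0=C_0(p)$ with the following property. Let $\mathcal H$ be dense in $C(\mathcal X)$, let $C_0\varepsilon_n\le\varepsilon\le1$, and let $\hat f$ come within $\xi\ge0$ of the infimum in (1). For all $f^*$ and all $\sigma>0$,*

$$\mathbb E\,\frac1n\sum_{i=1}^n\sup_{x\in B_i}\big(\hat f(x)-f^*(x_i)\big)^2\le C\Big(\varepsilon\,(\sigma+\|f^*\|_\infty)\,\mathrm{TV}(f^*)+\frac{\sigma^2}n+\xi\Big).$$

For $\sigma=1$, no estimator has worst-case risk below $c(\log n/n)^{1/p}$ on $\mathcal F$ (Appendix B.2). So for $p\ge3$, the radius $C_0\varepsilon_n$ gives the minimax rate, including its logarithm.

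### 4.3 Additional analysis and comments

**Number of kernels.** For $p\ge3$, problem (2) matches the rate of (1) within a constant using $\lceil n/\log^2n\rceil$ kernels. It needs at least $n/(\log n)^{2+o(1)}$.

**Clean and attacked data.** Theorem 1 concerns clean inputs, while Theorem 3 allows a test-time attack. The separation therefore also holds for the attacked risk, at every radius with $C_0\varepsilon_n\le\varepsilon\ll\psi/\log\log n$.

**Ordinary multiple kernel learning.** Nonzero least-squares fits with a penalty proportional to $\sum_j\|f_j\|_{\mathcal H_j}$, or to its square, have the form $F_\lambda(y)$. Theorem 1 holds for them with the same proof.

**The main step.** Our hard targets are sums of *spikes*, meaning signed indicators of cells. In the second row of Table 1, they have far fewer spikes than there are kernel weights, so a union bound over the weights does not suffice. We show instead that an estimator which suppresses the noise responds only weakly to a typical spike. Let $J=\lceil\log_2\log_2n\rceil+1$.

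**Proposition 3.** *Take $M$ orthogonal vectors in $\mathbb R^n$ of squared norm $m\ge\log n$. Let $\zeta$ be uniform on these vectors and their negatives. Suppose that $b^2+mD\le2M/J^3$. With probability $1-o(1)$ over $w$,*

$$\mathbb E_\zeta\big\langle\zeta,\,F_\lambda(y_0+\zeta)-F_\lambda(y_0)\big\rangle\le\frac m{10}$$

*holds simultaneously for all $\lambda>0$ and all $y_0$ with $\|y_0-w\|\le b$ and $\|F_\lambda(y_0)\|\le2b$.*

If the kernels project onto $D$ blocks of equal dimension, a spike of energy $m\ll M/D$ is hidden by the noise in its block. Proposition 3 shows that overlapping, non-commuting and ill-conditioned kernels have essentially the same threshold.

## 5 Related work

**Adversarial training with kernels.** Feature-space attacks go back to the work of Xu et al. (2009) on support vector machines. Ribeiro et al. (2023, 2025) study radii that do not depend on the noise level, and our proof of Theorem 2 starts from a basic inequality of their type. Yadav et al. (2026) observe that feature balls are often conservative. To our knowledge, the statistical cost of the relaxation had not been determined.

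**Bounded variation and linear smoothers.** Linear estimators are known to be suboptimal for spatially inhomogeneous targets (Donoho and Johnstone, 1998; Sadhanala et al., 2016). Those lower bounds do not cover (2), whose weights depend on the data. The minimax exponent $1/p$ is also known (Hütter and Rigollet, 2016; Sadhanala et al., 2016; Hu et al., 2022). In the white-noise model, del Álamo et al. (2021) attain $(\log n/n)^{1/p}$ when the noise level and a sup-norm bound are given. Our kernels in Theorem 2 imitate block thresholding (Cai, 1999).

**Lower bounds for multiple kernels.** Earlier bounds concern classes defined by a given dictionary of kernels (Suzuki, 2011). We fix the class and optimize over dictionaries. Our proof uses the sign-counting theorem of Warren (1968). It also uses a quantitative version of an observation of Flanders (1962): in a space of matrices, every member maps the kernel of a maximal-rank member into that member's range.

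**Input-perturbed training.** In classification, it has been linked to total variation (Bungert et al., 2023), transport (Bhagoji et al., 2019; Pydi and Jog, 2020) and conflict graphs (Bhagoji et al., 2021). Proposition 1 and Theorem 3 adapt these ideas to regression, using a Laplacian estimate of Hütter and Rigollet (2016). Peng (2026) identifies the variation penalty induced by noisy responses. For shallow networks and Hölder targets, that work obtains the optimal sup-norm rate in one dimension.

## 6 Conclusion and future work

On bounded-variation targets, no choice of kernel or radius removes the cost of the feature-space relaxation, and additional kernels reduce it at the rates in Table 1. A factor $\log\log n$ remains between our bounds, with further logarithms when $p=2$ and $D$ is close to $n$. Our lower bound assumes that the dictionary is chosen without seeing the responses. Separately tuned radii for the individual kernels, and random designs, remain open.

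# Appendix

## A Problem formulation

### A.1 Proof of Proposition 1

For any $f$, the numbers $t_i=\sup_{B_i}|y_i-f|$ are feasible by the triangle inequality.

Conversely, let $t$ be feasible. Enlarge the compact sets $B_i$ to compact neighborhoods $B_i'\subset\mathbb R^p$, keeping disjoint pairs disjoint, and set

$$f(x)=\max_i\{y_i-t_i-\beta\,\mathrm{dist}(x,B_i')\}.$$

On $B_j'$, the $j$th term gives $f\ge y_j-t_j$. Terms with $B_i\cap B_j\ne\emptyset$ are at most $y_j+t_j$ by feasibility, and so are all other terms once $\beta$ is large. Mollifying at a small enough scale gives a smooth function within $t_j$ of $y_j$ on every $B_j$. ∎

### A.2 Proof of Proposition 2

Put $\lambda=\delta(\|y-\hat f\|_1+n\tau)$, which is positive because $y\ne0$. By the subgradient condition for (2), there is $a\in[-1,1]^n$ such that $u=y-\hat f+\tau a$ satisfies

$$\sum_iu_ik_j(x_i,\cdot)\in\lambda\,\partial\|\hat f_j\|_{\mathcal H_j}\qquad\text{for every }j,$$

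where $k_j$ is the kernel of $\mathcal H_j$. Hence $u^\top K_ju\le\lambda^2$, with equality if $\hat f_j\ne0$. Also $\hat f=\sum_jt_jK_ju$ with $t_j=\|\hat f_j\|_{\mathcal H_j}/\lambda$. By (3), $\hat f=F_\lambda(y+\tau a)$, which gives the first inequality. The second follows from

$$\tau\big(\|y-\hat f\|_1+n\tau\big)=\lambda\sum_j\|\hat f_j\|_{\mathcal H_j}=\langle u,\hat f\rangle\le\langle y-\hat f,\hat f\rangle+\tau\|\hat f\|_1.\qquad∎$$

### A.3 Approximation by cell averages

Let $f_h$ equal, on each cell, the average of $f$ over the inputs in that cell. Assign boundary points to any adjacent cell.

**Proposition 4.** *The numbers $o_i=\sup\{|f_h(x)-f(x_i)|:x\in\mathcal X,\ \|x-x_i\|_\infty\le2ph\}$ satisfy $o_i\le2\|f\|_\infty$ and $\frac1n\sum_io_i\le Ch\,\mathrm{TV}(f)$.*

*Proof.* The first bound is immediate. For the second, $o_i\le\frac1m\sum_j|f(x_j)-f(x_i)|$, summed over $\|x_j-x_i\|_\infty\le(2p+1)h$. This involves at most $Cm$ shifts $u=N(x_j-x_i)\in\mathbb Z^p$, each with $\|u\|_1\le CNh$. For each shift, telescoping along a monotone lattice path gives

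$$\sum_i|f(x_i+u/N)-f(x_i)|\le\|u\|_1N^{p-1}\mathrm{TV}(f),$$

where we sum over those $i$ for which both points are inputs. Summing over the shifts completes the proof. ∎

## B Lower bounds

### B.1 Proof of Proposition 3

We will find a subspace of codimension $o(M)$ on which the learned kernels of most spikes are small. This subspace depends on $w$, so we first build a deterministic tree of candidates.

Put $\rho=M/J^2$ and $q=M/J^{3/2}$. The hypotheses give

$$1+b^2+JD\log n\le C\rho,\qquad mD/q\le2J^{-3/2}. \tag{S.1}$$

Let $\mathcal L$ and $\mathcal L_{\mathbb C}$ be the real and complex spans of $K_1,\dots,K_D$. For a subspace $W\subset\mathbb R^n$, let $P_W$ be its projector, and let $A_W=P_WA|_W$ be the compression of $A$. Complex matrices act on the complexified spaces.

**Step 1: a tree of subspaces.** For a subspace $W$ and $A\in\mathcal L_{\mathbb C}$, regard $G=P_WA$ as a map into $W$, and define

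$$L=(I+GG^*)^{-1},\qquad R=(I+G^*G)^{-1},\qquad T=(I+A_W^*A_W)^{-1}.$$

Here $R$ acts on $\mathbb C^n$, while $L$ and $T$ act on $W$. Set $\mathrm{df}(G)=\operatorname{tr}(I-R)$. Then

$$\operatorname{tr}(I-T)\le\operatorname{tr}(I-L)=\mathrm{df}(G),\qquad R\succeq T\oplus0. \tag{S.2}$$

The first inequality holds because restricting $G$ to $W$ cannot increase its singular values. For the second, restrict the maximum in $x^*Rx=\max_z(2\operatorname{Re}x^*z-z^*R^{-1}z)$ to $z\in W$.

We use Warren's theorem in the following form (Goldberg and Jerrum, 1995): $k\ge\nu$ real polynomials of degree at most $d$ in $\nu$ variables take at most $(8edk/\nu)^\nu$ sign patterns in $\{-,0,+\}^k$.

The real and imaginary parts of the entries of $L,R,T$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2n$ in the $2D$ real coefficients of $A$, with positive denominators. Compare each of them with all multiples of $n^{-8}$ in $[-1,1]$, and keep one $A$ for each sign pattern. This gives a set $\mathcal N_W$ of size at most $n^{CD}$. Every $A\in\mathcal L_{\mathbb C}$ has a representative $A'\in\mathcal N_W$ whose matrices satisfy

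$$\|L-L'\|,\ \|R-R'\|,\ \|T-T'\|\le n^{-6}. \tag{S.3}$$

Each $A'\in\mathcal N_W$ determines a *child* $W''$ of $W$, in two stages.

First, let $W'$ consist of the real vectors of $W$ that are orthogonal to all eigenvectors of $L'$ and $T'$ with eigenvalue below $1/2$. Each eigenvector imposes at most two real constraints. By (S.2) and (S.3), for every $A$ represented by $A'$,

$$P_{W'}\preceq2L',\qquad P_{W'}\preceq2T',\qquad\dim W-\dim W'\le8\,\mathrm{df}(G)+1. \tag{S.4}$$

Second, take a Frobenius-orthonormal basis $(E_a)$ of $\{B_{W'}:B\in\mathcal L\}$. The matrix $\sum_aE_a^2$ has trace at most $D$. Let $W''\subset W'$ be spanned by its eigenvectors with eigenvalue at most $D/q$. Cauchy–Schwarz gives $\|B_{W'}v\|^2\le\|B_{W'}\|_F^2\sum_a\|E_av\|^2$, so

$$\dim W'-\dim W''\le q,\qquad\|B_{W''}\|^2\le\frac Dq\|B_{W'}\|_F^2\quad\text{for all }B\in\mathcal L. \tag{S.5}$$

The *roots* are the subspaces spanned by the eigenvectors of $\bar K=\sum_jK_j$ with eigenvalue at most some threshold. There are at most $n+1$ of them. Growing $J+1$ generations gives at most $n^{CJD}$ subspaces, none depending on $w$.

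**Step 2: one event for the noise.** For a fixed Hermitian matrix $0\preceq B\preceq I$,

$$\mathbb E\,e^{-w^\top Bw/2}=\det(I+\operatorname{Re}B)^{-1/2}\le e^{-\operatorname{tr}B/4}.$$

Thus $\mathbb P(\operatorname{tr}B>2w^\top Bw+H)\le e^{-H/4}$. Take $H=CJD\log n$. Apply a union bound over $B=I-R'$, for every $W$ in the tree and every $A'\in\mathcal N_W$, and over $B=I-P_W$ for every root. Require also that $\|w\|\le2\sqrt n$. The resulting event has probability $1-o(1)$, and we fix $w$ in it.

Note that $w^\top(I-R)w=\min_x(\|w-x\|^2+\|Gx\|^2)$. With (S.1) and (S.3), this gives

$$\mathrm{df}(P_WA)\le2\|w-r\|^2+2\|P_WAr\|^2+C\rho \tag{S.6}$$

for all $W$ in the tree, all $A\in\mathcal L_{\mathbb C}$ and all $r\in\mathbb R^n$. Every root satisfies

$$\dim W^\perp\le2\|P_{W^\perp}w\|^2+C\rho. \tag{S.7}$$

**Step 3: adding one spike.** Fix $\lambda$ and $y_0$ as in the proposition. Write $F=F_\lambda$ and $r=\Pi_\lambda(y_0)$, so that $\|w-r\|\le3b$. Let $K$ and $K^\zeta$ be learned kernels at $y_0$ and $y_0+\zeta$. Put

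$$A^\zeta=K^\zeta-K,\qquad v=\Pi_\lambda(y_0+\zeta)-r,\qquad\Delta=F(y_0+\zeta)-F(y_0).$$

Then $v+\Delta=\zeta$, both $v$ and $\Delta$ have norm at most $\sqrt m$, and

$$\Delta=A^\zeta r+K^\zeta v. \tag{S.8}$$

Since $r\in\mathcal C_\lambda$, the last condition in (3) gives $r^\top K^\zeta r\le(r+v)^\top K^\zeta(r+v)$. Equivalently, $v^\top K^\zeta v\le2\langle v,F(y_0+\zeta)\rangle$. Since $r+v\in\mathcal C_\lambda$, we also have $\langle v,F(y_0)\rangle\le0$. Therefore $v^\top K^\zeta v\le2\langle v,\Delta\rangle\le m/2$. As $K^\zeta\succeq0$, every subspace $W$ satisfies

$$\|P_WK^\zeta v\|^2\le\|K^\zeta_W\|\,m/2. \tag{S.9}$$

**Step 4: the initial subspace.** The weights of $K^\zeta$ satisfy

$$\lambda^2\sum_jt_j=\langle r+v,F(y_0+\zeta)\rangle\le(2\sqrt n+3b+\sqrt m)(2b+\sqrt m)\le n,$$

because $b^2+m=o(n)$. Hence $K^\zeta\preceq n\lambda^{-2}\bar K$, and the same holds for $K$.

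Let $W$ be the root with threshold $D\lambda^2$. On this root, and hence on all its subspaces,

$$\|K_W\|,\ \|K^\zeta_W\|\le n^2,\qquad\|A^\zeta_W\|_F^2\le n^5. \tag{S.10}$$

Since $r^\top\bar Kr\le D\lambda^2$, we have $\|P_{W^\perp}r\|\le1$. By (S.7), this root has codimension at most $C\rho$.

Set $\eta=1/20$, and pass to the child determined by the representative of $A=4K/\eta^2$. Because $\|Kr\|\le2b$, inequalities (S.4)–(S.6) show that we lose at most $C\rho+q$ dimensions. By (S.10), $T\succeq n^{-6}I$, so $2T\succeq T'\succeq P_{W'}/2$. It follows that $\|T^{-1/2}P_{W'}\|\le2$, and hence $\|A_{W'}\|\le2$. From this child onward,

$$\|K_W\|\le\eta^2/2. \tag{S.11}$$

**Step 5: taking a square root of the bound.** Suppose that the current subspace $W$ and a set $Z$ of spikes satisfy $\|K_W^\zeta\|\le\Lambda$ for all $\zeta\in Z$, where $\Lambda\ge1$. We claim that some child $W''$ loses at most $C\rho+q$ dimensions and satisfies

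$$\|K^\zeta_{W''}\|\le\eta^2\sqrt\Lambda\qquad\text{for all but }CMJ^{-3/2}\text{ spikes in }Z. \tag{S.12}$$

By (S.8) and (S.9), $\|P_WA^\zeta r\|^2\le4\Lambda m$ on $Z$. Take independent circular complex Gaussians $g_\zeta$ with $\mathbb E|g_\zeta|^2=1$, and set

$$A=\alpha\sum_{\zeta\in Z}g_\zeta A^\zeta,\qquad\alpha^2=\frac\rho{M\Lambda m},\qquad G=P_WA.$$

Then $\mathbb E\|Gr\|^2\le8\rho$, so (S.6) gives $\mathbb E\,\mathrm{df}(G)\le C\rho$.

Write $G_\zeta=\alpha P_WA^\zeta$. We have $\mathrm{df}(G)=\sum_\zeta g_\zeta\operatorname{tr}(G_\zeta RG^*)$ and

$$\frac{\partial}{\partial\bar g_\zeta}(RG^*)=RG_\zeta^*(I-GRG^*)=RG_\zeta^*L.$$

Gaussian integration by parts, $\mathbb E[g\Phi]=\mathbb E[\partial\Phi/\partial\bar g]$, together with (S.2), yields

$$\mathbb E\,\mathrm{df}(G)=\sum_{\zeta\in Z}\mathbb E\operatorname{tr}(G_\zeta RG_\zeta^*L)\ge\alpha^2\,\mathbb E\sum_{\zeta\in Z}\operatorname{tr}(A^\zeta_WTA^\zeta_WL).$$

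By Markov's inequality, some realization has both $\mathrm{df}(G)\le C\rho$ and $\sum_\zeta\operatorname{tr}(A^\zeta_WTA^\zeta_WL)\le CM\Lambda m$. Take the child determined by its representative. The dimension bound follows from (S.4) and (S.5).

By (S.3) and (S.10), replacing $L,T$ with $L',T'$ changes each trace by at most one. So (S.4), (S.5) and (S.1) give

$$\sum_{\zeta\in Z}\|A^\zeta_{W''}\|^2\le\frac Dq\sum_{\zeta\in Z}\|A^\zeta_{W'}\|_F^2\le C\frac DqM\Lambda m\le CM\Lambda J^{-3/2}.$$

Thus $\|A^\zeta_{W''}\|\le\eta^2\sqrt\Lambda/2$ for all but $CMJ^{-3/2}$ spikes. Adding (S.11) proves (S.12).

**Step 6: conclusion.** Start with all spikes and apply Step 5 a total of $J$ times, with $\Lambda=n^2,n,n^{1/2},\dots$, discarding the exceptional spikes each time. The final subspace $W$ has codimension at most $CJ(\rho+q)=o(M)$. Since $n^{2^{1-J}}\le2$, all but $o(M)$ spikes satisfy $\|K_W^\zeta\|\le2\eta^2$.

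Let $U=W^\perp+\operatorname{span}\{K_1r,\dots,K_Dr\}$, so that $\dim U=o(M)$. For the remaining spikes, (S.8) and (S.9) give $\|P_{U^\perp}\Delta\|\le\eta\sqrt m$. Hence

$$\langle\zeta,\Delta\rangle\le\sqrt m\,\|P_U\zeta\|+\eta m.$$

For the discarded spikes, $\langle\zeta,\Delta\rangle\le m$. Orthogonality gives $\mathbb E_\zeta\|P_U\zeta\|^2\le m\dim U/M=o(m)$. Altogether, $\mathbb E_\zeta\langle\zeta,\Delta\rangle\le(\eta+o(1))m\le m/10$. ∎

### B.2 A lower bound for all estimators

We include the standard sparse-prior argument, for $\sigma=1$. Take the largest dyadic $h$ with $m\le(\log n)/(2p)$, and let $k$ be the smallest power of two with $k\ge2p/h$. Split the cells into $M/k$ groups of $k$. Independently in each group, give one uniformly chosen cell the value one and the others zero. A cell indicator has total variation at most $2ph^{p-1}$, so the target lies in $\mathcal F$.

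Within a group, the posterior probability of a cell $Q$ is proportional to $\exp\langle y,1_Q\rangle$. With probability at least $1/4$, this weight is at most $e^m$ for the true cell and at least one for half of the other cells. Since $(k-1)/2\ge1/h\ge e^m$, the posterior mean on the true cell is then at most $1/2$. The Bayes risk is therefore at least $1/(16k)\ge c(\log n/n)^{1/p}$. ∎

### B.3 Proof of Theorem 1

**The prior.** Let $h$ be the largest power of two not exceeding $\psi_0/J$. If $nh^p<\log n$, the theorem follows from B.2. So assume that $m\ge\log n$.

Choose $s=\lfloor h^{1-p}/(2p)\rfloor$ distinct cells uniformly at random. Let $\zeta_1,\dots,\zeta_s$ be their indicators with independent uniform signs, and let $\theta=\sum_l\zeta_l$. Then $\theta\in\mathcal F$ and $s\le M/2$. Put $b^2=\|\theta\|^2=sm$. We have

$$cnh\le b^2\le nh,\qquad\frac{b^2+mD}M\le nh^{p+1}+nDh^{2p}\le\frac2{J^3}.$$

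Fix $w$ satisfying the conclusion of Proposition 3, together with $\|w\|\le2\sqrt n$ and $\|w\|_1\ge3n/4$. This has probability $1-o(1)$.

**Projections fail for most targets.** Let $\Theta$ be the finite set of targets in the support of the prior for which some $\lambda(\theta)>0$ gives

$$\|F_{\lambda(\theta)}(w+\theta)-\theta\|\le b/10.$$

We show that $\mathbb P(\theta\in\Theta)\le1/3$. Suppose that $\Theta$ is nonempty, and let $\lambda_0=\min_\Theta\lambda(\theta)$ and $F=F_{\lambda_0}$. The target attaining this minimum shows that $\mathrm{dist}(w,\mathcal C_{\lambda_0})\le b/10$. Thus $\|F(w)\|\le b/10$, and $\|F(y_0)\|\le1.1b$ whenever $\|y_0-w\|\le b$.

For $\theta\in\Theta$, write $g=F_{\lambda(\theta)}(w+\theta)$. Because $\mathcal C_{\lambda_0}\subset\mathcal C_{\lambda(\theta)}$, the variational inequality for projections gives $\langle g,F(w+\theta)\rangle\ge\|g\|^2\ge0.81b^2$. Consequently,

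$$\langle\theta,F(w+\theta)-F(w)\rangle\ge(0.81-0.11-0.1)b^2=0.6b^2.$$

By monotonicity, the left side is nonnegative for every other target. The signs are independent and centered, so

$$0.6b^2\,\mathbb P(\theta\in\Theta)\le\mathbb E\langle\theta,F(w+\theta)\rangle=\sum_{l=1}^s\mathbb E\big\langle\zeta_l,F(w+\theta)-F(w+\theta-\zeta_l)\big\rangle.$$

Given the other spikes, $\zeta_l$ is uniform over at least half of all $2M$ spikes. The inner product in Proposition 3 is nonnegative for every spike. Applying that proposition at $y_0=w+\theta-\zeta_l$ therefore bounds each term by $m/5$. Since $sm=b^2$, we obtain $\mathbb P(\theta\in\Theta)\le1/3$.

**Adversarial training fails as well.** We have $\mathbb E_\theta\langle w,\theta\rangle^2\le b^2\|w\|^2/M$. Hence $\langle w,\theta\rangle\le b\sqrt n/100$ with probability $1-o(1)$. Take such a $\theta$, and let $y=w+\theta$.

Suppose that, for some $\delta>0$, a solution of (2) has error $e=\hat f-\theta$ with $\|e\|\le b/100$. Since $b=o(\sqrt n)$,

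$$\|y-\hat f\|_1-\|\hat f\|_1\ge n/2,\qquad\langle y-\hat f,\hat f\rangle\le\langle w,\theta\rangle+\|w-\theta\|\,\|e\|\le0.04\,b\sqrt n.$$

Proposition 2 gives $\tau\sqrt n\le0.08b$, and then $\|F_\lambda(y)-\theta\|\le0.09b$ for some $\lambda>0$. So $\theta\in\Theta$.

With probability at least $2/3-o(1)$ over $(w,\theta)$, every radius and every solution therefore satisfy

$$\mathcal R(\hat f-\theta)\ge10^{-4}b^2/n\ge c\psi_0/J.$$

Averaging over the prior and combining with B.2 proves the theorem. ∎

## C Upper bounds

### C.1 Proof of Theorem 2

**A basic inequality.** Write $\|f\|_n=\|f\|/\sqrt n$, $\mu=\|w\|_1/n$ and $\gamma=\max_j\|K_j^{1/2}w\|/n$. Suppose that $2\gamma\le\delta\mu$. Let $e=\hat f-f^*$, with $\tau$ as in Proposition 2. For any $g=\sum_jg_j$, let $e_g=g-f^*$ and $\tau_g=\delta\sum_j\|g_j\|_{\mathcal H_j}$.

Dropping half of the nonnegative cross term, the objective at $\hat f$ is at least

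$$\|w-e\|_n^2+\tau(\mu-\|e\|_n)+\tau^2\ge\|w-e\|_n^2+\mu\tau-\tfrac14\|e\|_n^2.$$

At $g$, it is at most $\|w-e_g\|_n^2+2\tau_g(\mu+\|e_g\|_n)+\tau_g^2$. Moreover,

$$\tfrac2n\langle w,\hat f-g\rangle\le2\gamma(\tau+\tau_g)/\delta\le\mu(\tau+\tau_g).$$

Comparing the two objective values gives

$$\tfrac34\|e\|_n^2\le(\|e_g\|_n+\tau_g)^2+3\mu\tau_g. \tag{S.13}$$

**The kernels.** Fix $h=2^{-\ell}\ge1/N$. For $0\le l\le\ell$, distribute the $2^{lp}$ dyadic cubes of side $2^{-l}$ as evenly as possible among collections $\mathcal Q_{l,1},\dots,\mathcal Q_{l,D}$. Define

$$a_l=\frac15\Big(2^{(l-\ell)/2}+\frac1{\ell+1}\Big),\qquad\kappa_l=\frac{a_l}2\min\Big\{D,\frac{2^{lp}}{\log n}\Big\},$$

$$k_j(x,x')=\sum_{l=0}^\ell\kappa_l\sum_{Q\in\mathcal Q_{l,j}}1_Q(x)1_Q(x').$$

Since $\sum_la_l\le1$, we have

$$\operatorname{tr}K_j\le n\sum_l\kappa_l(D^{-1}+2^{-lp})\le n,\qquad\|K_j\|\le n\sum_l\kappa_l2^{-lp}\le n/\log n.$$

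Gaussian concentration gives $\gamma\le4/\sqrt n$ and $1/2\le\mu\le1$ with probability at least $1-2n^{-2}$. On this event, (S.13) applies. The complement contributes $O(1/n)$ to the expected risk, because comparison with zero gives $\|y-\hat f\|\le\|y\|$.

**The comparison function.** Take $g=f_h^*$. By Proposition 4, $\|e_g\|_n^2\le Ch$. Telescoping the cell averages gives $g=\sum_l\sum_Qd_Q1_Q$ with $|d_Q|\le2$. The same proposition gives $\sum_Q|d_Q|\le C2^{l(p-1)}$ at level $l$. Let $g_j$ collect the cubes assigned to kernel $j$, so that

$$\|g_j\|_{\mathcal H_j}^2\le\sum_l\sum_{Q\in\mathcal Q_{l,j}}d_Q^2/\kappa_l.$$

For $D=1$, this yields

$$\|g\|_{\mathcal H_1}^2\le C\sum_la_l^{-1}\big(2^{l(p-1)}+2^{-l}\log n\big)\le C(h^{1-p}+\log^2n).$$

With $h\asymp n^{-1/(p+1)}$, we get $\tau_g\le Ch$ and risk $O(h)$. This rate is available for every $D$, by repeating the kernel.

For general $D$, bounding Euclidean norms by $\ell_1$ norms gives

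$$\tau_g\le\frac C{\sqrt n}\sum_la_l^{-1/2}\Big(\frac{2^{l(p-1)}}{\sqrt D}+2^{l(p/2-1)}\sqrt{\log n}\Big).$$

The first part is at most $Ch^{1-p}/\sqrt{nD}$. The second is at most $Ch^{1-p/2}\sqrt{\log n/n}$ for $p\ge3$, and at most $Cn^{-1/2}\log^2n$ for $p=2$.

Choose $h\asymp(nD)^{-1/(2p)}+(\log n/n)^{1/p}$. Then (S.13) gives risk $O(h)$, with the additional term $O(n^{-1/2}\log^2n)$ for $p=2$. The better of the two constructions proves the theorem. ∎

### C.2 Proof of Theorem 3

Choose a dyadic $h$ with $\varepsilon/(2p)<h\le\varepsilon/p$. Then $B_i$ contains the closed cell of $x_i$. Let $\bar w$ be the mean of the $w_i$, and write $y_i=a_i+v_i$ with

$$a_i=f^*(x_i)+\sigma\bar w,\qquad v_i=\sigma(w_i-\bar w).$$

**The adversary can cancel the noise.** We construct, with probability at least $1-n^{-2}$, probability measures $\pi_i$ on $B_i$ such that

$$\sum_iv_i\pi_i=0. \tag{S.14}$$

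Let $\Gamma$ be the Laplacian of the grid of cells, and let $V_Q=\sum_{x_i\in Q}v_i$. For adjacent cells, put $\varphi_{QQ'}=(\Gamma^+V)_Q-(\Gamma^+V)_{Q'}$, where $\Gamma^+$ is the pseudoinverse. This flow is antisymmetric. Since $\sum_QV_Q=0$, it satisfies $\sum_{Q'\sim Q}\varphi_{QQ'}=V_Q$.

The normalized cosine eigenvectors of $\Gamma$ are indexed by $\nu\in\{0,\dots,1/h-1\}^p$. Their eigenvalues are at least $4h^2\|\nu\|^2$, and their values at adjacent cells differ by at most $Ch^{p/2+1}\|\nu\|$. Hence $\varphi_{QQ'}$ is a centered Gaussian with variance at most

$$C\sigma^2m\,h^{p-2}\sum_{\nu\ne0}\|\nu\|^{-2}\le\begin{cases}C\sigma^2m,&p\ge3,\\C\sigma^2m\log n,&p=2.\end{cases}$$

If $C_0$ is large enough, Gaussian and binomial tail bounds show that the following all hold with probability at least $1-n^{-2}$:

- $|\varphi_{QQ'}|\le\sigma m/(32p)$ for all adjacent cells;
- $|\bar w|\le1/4$;
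- each cell has at least $m/4$ inputs with $w_i\ge1/2$, and at least $m/4$ with $w_i\le-1/2$.

On this event, the positive and negative masses $S_Q^\pm=\sum_{x_i\in Q}v_i^\pm$ are at least $\sigma m/16\ge\sum_{Q'}|\varphi_{QQ'}|$.

For $x_i\in Q$ with $v_i>0$, let $\pi_i$ put mass $\varphi_{QQ'}^+/S_Q^+$ at the center of the face shared with $Q'$, and its remaining mass at the center of $Q$. For $v_i\le0$, use $\varphi^-_{QQ'}/S_Q^-$ instead. The total signed mass at a face is $\varphi_{QQ'}+\varphi_{Q'Q}=0$. At a cell center, it is $V_Q-\sum_{Q'}\varphi_{QQ'}=0$. This proves (S.14).

**A basic inequality.** Let $g=f_h^*+\sigma\bar w$, and take $o_i$ from Proposition 4 applied to $f^*$. Then $|g-a_i|\le o_i$ on $B_i$. Put $t_i=\sup_{B_i}|y_i-\hat f|$. By Proposition 1, we may compare $\hat f$ with $g$, so

$$\sum_it_i^2\le\sum_i(|v_i|+o_i)^2+n\xi. \tag{S.15}$$

By (S.14),

$$\sum_i|v_i|t_i\ge\sum_iv_i\int(y_i-\hat f)\,d\pi_i=\sum_iv_i\int(y_i-g)\,d\pi_i\ge\sum_i(v_i^2-|v_i|o_i).$$

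With $d_i=\big|t_i-|v_i|\big|$, these two inequalities give

$$\sum_id_i^2\le\sum_i(4|v_i|o_i+o_i^2)+n\xi. \tag{S.16}$$

**From residuals to function values.** Let $x_i\in Q$. If $v_i>0$, then $\hat f\ge y_i-t_i\ge g-o_i-d_i$ throughout $Q$. If $v_i<0$, then $\hat f\le g+o_i+d_i$ throughout $Q$. Each sign occurs at least $m/4$ times, so

$$m\sup_Q|\hat f-g|^2\le4\sum_{x_i\in Q}(o_i+d_i)^2.$$

Each cell meets at most $Cm$ of the sets $B_i$. Summing over cells gives

$$\frac1n\sum_i\sup_{B_i}\big(\hat f-f^*(x_i)\big)^2\le C\sigma^2\bar w^2+\frac Cn\sum_i(o_i^2+d_i^2).$$

The $o_i$ are deterministic, and $\mathbb E|v_i|\le\sigma$. So (S.16) and Proposition 4 give the claimed bound for the contribution of this event.

On its complement, use $\sup_{B_i}|\hat f-f^*(x_i)|\le t_i+\sigma|w_i|$ together with (S.15), which always holds. By Cauchy–Schwarz, the contribution is at most $C(\sigma^2/n+\frac1n\sum_io_i^2+\xi)$. Proposition 4 completes the proof. ∎
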